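# Stochastic Block BFGS with Dummy Variables Removes the Condition Number from Hessian-Stable Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the stochastic block BFGS method of Gower, Goldfarb and Richtárik with full memory and Gaussian self-conditioning sketches, after dummy variables are appended to the objective. Consider an average of $n$ convex functions on $\mathbb R^d$ that are quadratic, or whose Hessians are stable up to a constant factor. With high probability the method reaches any relative accuracy using $\tilde O(n+d+nr)$ component gradients and Hessian-vector products. Here $r\le d$ is an effective rank of the component Hessians, and the condition number and accuracy enter only through logarithms. For ridge-regularized linear models the bound is $\tilde O(n+d)$. Minibatches are sampled uniformly and may have size one. The hidden logarithmic factors are large.

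## 1. Problem

We want to solve

$$\min_{x\in\mathbb R^d} f(x)\overset{\text{def}}{=}\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is convex and twice continuously differentiable, and $f$ is strongly convex with minimizer $x_*$. The **condition number $\kappa$ may be huge**. A *query* returns one gradient $\nabla f_i(x)$ or one product $\nabla^2f_i(x)v$. The symbol $\tilde O$ hides powers of $\log(nd\kappa/(\varepsilon\delta))$, where $\varepsilon$ is the relative accuracy and $\delta$ is the failure probability.

## 2. Variable Metric Methods

Gower, Goldfarb and Richtárik [1] iterate $x_{t+1}=x_t-\eta H_tg_t$. Here $g_t$ is the SVRG gradient estimate [2], and $H_t$ is maintained by block BFGS updates from sketches of subsampled Hessians. Their analysis, like those of [3, 4], uses only worst-case bounds on the eigenvalues of $H_t$. The resulting rate is no better than that of SVRG, and accelerated first-order methods need only $\tilde O(n+\sqrt{n\kappa})$ queries [5].

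The guarantees we know of that remove $\kappa$ use better curvature information.

- Self-conditioning sketches were introduced in [6]. They learn the Hessian at a rate independent of $\kappa$ when the products use the *full* Hessian [7, 8].
- Subsampled Newton methods and their variance-reduced versions [9, 10, 11] rely on a sample whose Hessian approximates the true one. Under uniform sampling this can take order $n$ components, at up to $d$ products each.
- The incremental method [12] stores one matrix per component.
- For linear models with an explicit data matrix, random projections remove $\kappa$ [13]. We claim no better running time in that setting.

The recursion in [14] also uses sketched Hessian samples, but it is not a BFGS update. The $\sqrt{n\kappa}$ lower bound for oblivious sampling in [15] covers a class of methods that excludes Gaussian sketches.

**Challenge:** Prove that the BFGS update helps when each subsampled Hessian is a very poor, possibly singular, estimate of the true one.

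**Novelty:** We prove this for Hessian-stable sums (Assumption 1), after appending dummy variables. The update formula is unchanged, with no damping, skipping or averaging. The matrix $H_t$ need not approximate the inverse Hessian. Instead it shrinks in noisy directions, by enough to make a stepsize of about $\sqrt{b/n}$ stable for batch size $b$. Without dummy variables this property can fail (Proposition 1).

## 3. Hessian Sketching

Fix $N>d$ and define on $\mathbb R^N$

$$F_i(x,z)\overset{\text{def}}{=}f_i(x)+\tfrac12\|z\|^2,\qquad z\in\mathbb R^{N-d}.$$

A query to $F_i$ costs one query to $f_i$. From now on $x$ denotes the whole vector in $\mathbb R^N$, and $x_*$ is padded with zeros. Let $F$ be the average of the $F_i$. A *minibatch* $T$ consists of $b$ independent uniform indices, and $F_T=\frac1b\sum_{i\in T}F_i$.

Given $H=LL^\top\succ0$, the self-conditioning sketch is

$$D=L\Omega,\qquad Y=\nabla^2F_T(x)D,\qquad W=D^\top Y,\tag{2}$$

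where $\Omega\in\mathbb R^{N\times q}$ has independent standard Gaussian entries. This is the Gaussian form [6] of the *fact* sketch in [1]. If $N-d\ge q$, then $W\succ0$ almost surely.

## 4. Block BFGS Update

The update and its inverse, with $B=H^{-1}$, are

$$H_+=(I-DW^{-1}Y^\top)H(I-YW^{-1}D^\top)+DW^{-1}D^\top,\tag{3}$$

$$B_+=B-BD(D^\top BD)^{-1}D^\top B+YW^{-1}Y^\top.\tag{4}$$

A factor of $H_+$ can be maintained in $O(N^2q)$ operations [6]:

$$L_+=L+D\big(W^{-1/2}(\Omega^\top\Omega)^{-1/2}\Omega^\top-W^{-1}Y^\top L\big).$$

**Fact:** The range of $\Omega$ is uniformly distributed, so

$$\mathbf E\big[BD(D^\top BD)^{-1}D^\top B\big]=\alpha B,\qquad \alpha\overset{\text{def}}{=}q/N.\tag{5}$$

Old curvature is therefore forgotten at a rate that does not depend on conditioning. This identity also underlies [7, 8]. Our main work is to control the noisy curvature that replaces it.

## 5. Algorithm

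**Algorithm 1** Stochastic Block BFGS with Dummy Variables

**inputs:** $w_0\in\mathbb R^d$ padded with zeros, and $N,b,q,\eta,m,K$.
**initiate:** $H=I$.

For $k=0,\dots,K-1$:

1. Compute $\nabla F(w_k)$ and set $x_0=w_k$.
2. For $t=0,\dots,m-1$:
   - Draw minibatches $S_t,T_t$ and a Gaussian matrix $\Omega_t$, independently.
   - Update $H$ by (2) and (3) at $x_t$, using $T_t$ and $\Omega_t$. Call the result $H_t$.
   - Set $g_t=\nabla F_{S_t}(x_t)-\nabla F_{S_t}(w_k)+\nabla F(w_k)$ and $x_{t+1}=x_t-\eta H_tg_t$.
3. Set $w_{k+1}=x_j$, with $j$ uniform in $\{0,\dots,m-1\}$.

**output** $\hat w$, the first $d$ coordinates of $w_K$.

Apart from sampling conventions, this is Algorithm 2 of [1] with Option II, full memory and the sketch (2), applied to $F$.

## 6. Convergence

**Assumption 1.** *There are $\zeta\ge1$ and matrices $A_i\succeq0$ with $A=\frac1n\sum_iA_i\succ0$ such that, for every $x\in\mathbb R^d$ and every $i$,*

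$$\nabla^2f(x)\succeq A/\zeta,\qquad -\zeta A\preceq\nabla^2f_i(x)-\omega_i(x)A_i\preceq\zeta A$$

*for some scalar $\omega_i(x)\in[1/\zeta,\zeta]$.*

The assumption is affine invariant, and the algorithm does not need the $A_i$. It holds in the following cases.

- Every sum of convex quadratics satisfies it with $\zeta=1$. This includes every Newton system for (1).
- The linear model $f_i(x)=\ell_i(a_i^\top x)+\frac\lambda2\|x\|^2$ satisfies it if $1/\zeta\le\ell_i''\le\zeta$, whatever the data and $\lambda>0$.
- The assumption $\lambda I\preceq\nabla^2f_i\preceq\Lambda I$ of [1] implies it with $\zeta=\sqrt{\Lambda/\lambda}$. In that generality our bounds are polynomial in $\Lambda/\lambda$.

Multiply $f$ and the $A_i$ by a constant so that $A_i\preceq I$, and put $\kappa=1/\lambda_{\min}(A)$. Let $\mu_{i1}\ge\dots\ge\mu_{id}$ be the eigenvalues of $A^{-1}A_i$. The *effective rank* is

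$$r\overset{\text{def}}{=}\max_i\sum_{j=1}^d\min\{1,\ \mu_{ij}^2/n\}\le d.$$

Fix $1\le b\le n$, $1\le q\le d$ and $\varepsilon,\delta\in(0,1)$. For a sufficiently large absolute constant $C$, set

$$\rho=\frac nb,\quad h=\Big\lceil C\zeta^7\log\frac{2nd\kappa}{\varepsilon\delta}\Big\rceil,\quad d_*=\lceil d+\rho(q+r)\rceil,\quad N=h^{20}d_*.\tag{6}$$

**Lemma 1.** *Under Assumption 1 and (6), the following holds with probability at least $1-\delta/2$. Every matrix $H$ produced in the first $hN/q$ iterations satisfies $H\preceq h(A\oplus I)^{-1}$ and, for all $x$ and $i$,*

$$\mathbf E_T\big[\nabla^2F_T(x)\,H\,\nabla^2F_T(x)\big]\preceq4h^2H^{-1},\qquad \nabla^2F_i(x)\preceq2h\sqrt{nb}\,H^{-1}.\tag{7}$$

The exact inverse Hessian can violate (7). For $n=d$ and $f_i(x)=x_i^2/2$, it would need a factor of at least $n/b$ in place of $4h^2$. The first inequality in (7) is a one-sided form of the matrix Dyson equation $H^{-1}=\mathbf E[\nabla^2F_TH\nabla^2F_T]$; see [16]. A related noise-damping effect, for a different preconditioner, appears in [17].

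**Theorem 1.** *Under Assumption 1 and (6), run Algorithm 1 with*

$$\eta=\frac{\sqrt{b/n}}{32\zeta h^2},\qquad m=\Big\lceil\frac{2N}q\Big\rceil,\qquad K=\Big\lceil\log_2\frac{8\zeta^2\kappa}{\varepsilon\delta}\Big\rceil.$$

*With probability at least $1-\delta$,*

$$f(\hat w)-f(x_*)\le\varepsilon\,\big(f(w_0)-f(x_*)\big).$$

*The number of queries is $O\big(h^{21}(bd+nq+nr)\big)$.*

**Corollary 1.** *Suppose also that $\zeta=O(1)$, $q=1$ and $b\le\min\{n,\lceil n(1+r)/d\rceil\}$. Then the method uses $\tilde O(n+d+nr)$ queries. For the largest such $b$, it takes $\tilde O(d)$ iterations in dimension $N=\tilde O(d)$. The number of queries is*

1. *$\tilde O(n+d)$, if each $A_i$ is a positive semidefinite matrix of rank $O(1)$ plus a common positive semidefinite matrix;*
2. *$\tilde O(n+d\sqrt n)$, for components of any rank with $\max_i\mathbf{Tr}(A^{-1}A_i)=O(d)$.*

The first bound is optimal up to logarithms, already for quadratics. A linear term hidden in one component takes $\Omega(n)$ queries to find, and identical components require $\tilde\Omega(d)$ queries [18].

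**Remark.** Suppose Assumption 1 holds only on a closed convex set $\mathcal X$ containing $w_0$ and $x_*$. Theorem 1 remains true if each $x_{t+1}$ is projected onto $\mathcal X\times\mathbb R^{N-d}$ in the norm of $H_t^{-1}$. Indeed, the projection does not increase the distance to $x_*$ in that norm, and the proof uses Hessians only on segments joining $x_*$ to iterates. This covers ridge logistic regression on a set where $|a_i^\top x|\le R$, with $\zeta=e^R$.

The next result shows that (7) can fail without dummy variables when $b\ll n$, and that rescaling $H$ does not cure the resulting ill-conditioning.

**Proposition 1.** *Let $n=d\ge2$, $f_i(x)=x_i^2/2$, $A_i=\nabla^2f_i$, $q=1$ and $N=d$. Fix any window of $\lceil3d\log_2d\rceil+1$ consecutive iterations. With probability at least $1-2/d$, some $H_t$ in the window has*

$$\max_i\lambda_{\max}(H_tA_i)\ge n/2\qquad\text{and}\qquad\lambda_{\min}(H_tA)\le b/n.$$

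## 7. Proof of Lemma 1

Formula (3) contains no term in $YY^\top$, so it hides the restoring effect of the noise. We recover this effect from the shifted inverse $(B+I)^{-1}$, where $YY^\top$ enters with a negative sign. The dummy variables make the $q\times q$ Gram matrices in both updates nearly deterministic.

### 7.1 Setting

The law of the iteration is invariant under linear changes of coordinates, provided the initial matrix is transformed too. We may therefore assume that $A=I$ and that the initial matrix satisfies

$$\kappa^{-1}I\preceq H\preceq I,\qquad A_i\preceq H^{-1},\qquad\|H-I\|_F^2\le d.\tag{8}$$

We may also take $L=H^{1/2}$. For an $N\times N$ matrix $M$, let $M_{11}$ be its leading $d\times d$ block and $M_{1:}$ its first $d$ rows. We extend $d\times d$ matrices by zeros when needed.

Constants in $O(\cdot)$ are absolute and independent of $C$. For matrices, $O(\cdot)$ refers to the spectral norm. Taking $C$ large makes $h/\zeta^7$ large, and makes any fixed polynomial in $n,N,h,1/\delta$ smaller than $2^{h/4}$.

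Fix a point $x$. Assumption 1 gives

$$\Delta_i\overset{\text{def}}{=}\nabla^2F_i(x)-I=\omega_iA_i+R_i,\qquad\|R_i\|\le2\zeta.$$

These matrices vanish outside the leading block, and their mean $\bar\Delta$ has norm at most $3\zeta$. Define

$$\tilde\Delta_i=H^{1/2}\Delta_iH^{1/2},\qquad\tilde\Delta=\frac1b\sum_{i\in T}\tilde\Delta_i,\qquad\Xi=H^{1/2}Y=(H+\tilde\Delta)\Omega,$$

$$X=H_{11},\qquad G=(B+I)^{-1},\qquad\Gamma=G_{11},\qquad\mathcal N(X)=\frac1{nb}\sum_{i=1}^nA_iXA_i.$$

Call $H$ **regular** if

- (a) $X\preceq6\zeta I$;
- (b) $\mathcal N(X)\preceq800\zeta^5(B+I)$, or equivalently $\lambda_{\max}(\Gamma\mathcal N(X))\le800\zeta^5$;
- (c) $H\preceq hI$;
- (d) $\|H-I\|_F^2\le h^{-4}N$.

The initial matrix is regular, since (8) gives $\mathcal N(X)\preceq I$. In Lemmas 2–5, $H$ is a fixed regular matrix and expectations are over $T$ and $\Omega$.

We use three standard tools.

**Bernstein inequalities** [19, 20]. Let $Z_j$ be independent symmetric $N\times N$ matrices with $\|Z_j\|\le R$ and $\|\sum\mathbf EZ_j^2\|\le\sigma^2$. With probability at least $1-2Ne^{-u}$,
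$$\Big\|\sum(Z_j-\mathbf EZ_j)\Big\|=O(\sigma\sqrt u+Ru).$$
The same holds in Frobenius norm if $\|Z_j\|_F\le R$ and $\sum\mathbf E\|Z_j\|_F^2\le\sigma^2$.

**Gaussian bounds** [21]. For fixed $M$, we have $\|M\Omega\|\le\|M\|_F+(\sqrt q+u)\|M\|$ with probability at least $1-e^{-u^2/2}$. All singular values of $\Omega$ are within $\sqrt q+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$.

**Trace inequalities** [22]. For symmetric $P,Q$, Golden–Thompson states $\mathbf{Tr}\,e^{P+Q}\le\mathbf{Tr}(e^Pe^Q)$. For $P,Q\succeq0$ and integers $p\ge1$, Lieb–Thirring states $\mathbf{Tr}\,(PQ)^p\le\mathbf{Tr}(P^pQ^p)$.

### 7.2 One update

**Lemma 2.** *We have*

$$\mathbf E[YY^\top]\succeq q\Big(\frac{\mathcal N(X)}{2\zeta^2}-150\zeta^3I\Big),\tag{9}$$

$$\frac1{nb}\sum_i\tilde\Delta_i^2\preceq\mathbf E[\tilde\Delta^2]\preceq10^{-3}h(I+H)\preceq h^2I,\tag{10}$$

$$\|\tilde\Delta_i\|\le h\sqrt{nb},\qquad\|\tilde\Delta_i\|_F^2\le h^2(nbr+d).\tag{11}$$

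*In particular, (7) holds and $\mathbf E[\Xi\Xi^\top]\preceq4qh^2I$.*

*Proof.* Let $\mathcal V=\frac1{nb}\sum_i(\Delta_i-\bar\Delta)H(\Delta_i-\bar\Delta)$. Independence of the indices gives

$$\mathbf E[YY^\top]\succeq q\mathcal V,\qquad\mathbf E[\tilde\Delta^2]=H^{1/2}(\bar\Delta H\bar\Delta+\mathcal V)H^{1/2}.$$

The left side of (10) is the last expression with $\bar\Delta H\bar\Delta$ divided by $b$.

For symmetric $P,Q$,
$$\tfrac12PHP-QHQ\preceq(P+Q)H(P+Q)\preceq2PHP+2QHQ.$$
Take $P=\omega_iA_i$ and $Q=R_i-\bar\Delta$. By (a), $\|QHQ\|\le150\zeta^3$. Hence

$$\frac{\mathcal N(X)}{2\zeta^2}-150\zeta^3I\preceq\mathcal V\preceq2\zeta^2\mathcal N(X)+300\zeta^3I.$$

This proves (9). With (a) and (b), it gives $\bar\Delta H\bar\Delta+\mathcal V\preceq2000\zeta^7(B+I)$. Thus (10) holds, and so does the first bound in (11).

The matrix $\tilde\Delta_i$ has rank at most $d$. By (a), its $j$th singular value is at most $6\zeta(\zeta\mu_{ij}+2\zeta)$. The square of this singular value is also at most $h^2nb$, so it is at most $h^2(nb\min\{1,\mu_{ij}^2/n\}+1)$. Summing over $j$ completes (11).

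The last claims follow from (c), (10), (11) and $(H+\tilde\Delta)^2\preceq2H^2+2\tilde\Delta^2$. ∎

Put $\theta=h^{-7}$ and

$$U_X=X^{-1/2}(H^{1/2})_{1:},\qquad U_\Gamma=\Gamma^{-1/2}(GH^{-1/2})_{1:}.$$

Then $U_XU_X^\top=I$. Also $U_\Gamma U_\Gamma^\top\preceq I$, because $GBG\preceq G$. Let $\mathcal E$ be the event that

$$\|\Omega^\top\Omega/N-I\|\le\theta,\qquad\|(H-I)\Omega\|\le2h^{-2}\sqrt N,$$

$$\|M\Omega\|\le\theta\sqrt N\quad\text{for each }M\in\{\tilde\Delta,\ U_X,\ U_XH,\ U_\Gamma,\ U_\Gamma H\}.$$

**Lemma 3.** *We have $\mathbf P(\mathcal E)\ge1-e^{-h}$. On $\mathcal E$, the updated matrices satisfy*

$$H_+\preceq2H,\qquad X_+\preceq X^{1/2}(I+J_X)X^{1/2},\qquad\Gamma_+\preceq\Gamma^{1/2}(I+J_\Gamma)\Gamma^{1/2},$$

*where*

$$J_X=\tfrac1NU_X\big(4\Omega\Omega^\top-\Omega\Xi^\top-\Xi\Omega^\top+h^{-3}\Xi\Xi^\top\big)U_X^\top,$$

$$J_\Gamma=\tfrac1NU_\Gamma\big(3\Omega\Omega^\top-\tfrac14\Xi\Xi^\top\big)U_\Gamma^\top.$$

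*Proof.* Apply the Bernstein inequalities to the summands $\tilde\Delta_i/b$ with $u=2h$. By (10) and (11), we may take $(R,\sigma)=(h\sqrt\rho,h)$ in spectral norm and $(h\sqrt{\rho r+d},h\sqrt d)$ in Frobenius norm. The mean has norm at most $\sigma$ in each case. Thus, outside probability $4Ne^{-2h}$,

$$\|\tilde\Delta\|=O(h^2\sqrt\rho),\qquad\|\tilde\Delta\|_F=O\big(h^2\sqrt{d+\rho r}\big).$$

The Gaussian bound with $u=2\sqrt h$ then gives $\|\tilde\Delta\Omega\|\le h^3\sqrt{d_*}=\theta\sqrt N$. The other conditions in $\mathcal E$ follow from the Gaussian bounds, using (c), (d) and the fact that the other four matrices $M$ have $d$ rows and norm at most $h$. A union bound gives the stated probability.

On $\mathcal E$, both $H\Omega$ and $\Xi$ equal $\Omega+O(h^{-2}\sqrt N)$. Consequently

$$W=\Omega^\top\Xi,\quad\Xi^\top\Xi,\quad D^\top D,\quad\Omega^\top H^2\Omega\quad\text{all equal }N(I+O(h^{-2})).\tag{12}$$

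Expanding (3),

$$H^{-1/2}H_+H^{-1/2}=I-\Omega W^{-1}\Xi^\top-\Xi W^{-1}\Omega^\top+\Omega W^{-1}(\Xi^\top\Xi+W)W^{-1}\Omega^\top.$$

This is $I+O(h^{-2})$, so $H_+\preceq2H$. The last term is at most $3\Omega\Omega^\top/N$. Replacing $W^{-1}$ by $I/N$ in the two cross terms costs at most $(\Omega\Omega^\top+O(h^{-4})\Xi\Xi^\top)/N$. This proves the bound on $X_+$.

Next apply the Woodbury identity to $B_++I$, using (4):

$$G_+=G-GH^{-1/2}[\Omega,\Xi]\,\mathcal K^{-1}[\Omega,\Xi]^\top H^{-1/2}G,$$

$$\mathcal K=\operatorname{diag}(-\Omega^\top\Omega,\,W)+[\Omega,\Xi]^\top(I+H)^{-1}[\Omega,\Xi].$$

Since $(I+H)^{-1}\Omega=\Omega/2+O(h^{-2}\sqrt N)$, we have

$$\frac{\mathcal K}N=\frac12\begin{pmatrix}-I&I\\ I&3I\end{pmatrix}+O(h^{-2}),$$

and hence

$$N\mathcal K^{-1}=\frac12\begin{pmatrix}-3I&I\\ I&I\end{pmatrix}+O(h^{-2})\succeq\begin{pmatrix}-3I&0\\0&I/4\end{pmatrix}.$$

The last step holds because $\left(\begin{smallmatrix}3/2&1/2\\1/2&1/4\end{smallmatrix}\right)\succ0$. Taking leading blocks proves the bound on $\Gamma_+$. ∎

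### 7.3 The noise limits itself

**Lemma 4.** *Let $\Psi_a(H)=\mathbf{Tr}\,X^{2h}$ and $\Psi_b(H)=\mathbf{Tr}\,(\Gamma\mathcal N(X))^h$. Then*

$$\mathbf E[1_{\mathcal E}\Psi_a(H_+)]\le\Psi_a(H)+12h\alpha d\,(3\zeta)^{2h},$$

$$\mathbf E[1_{\mathcal E}\Psi_b(H_+)]\le\Psi_b(H)+48h\alpha d\,\zeta^3(400\zeta^5)^h.$$

*Proof.* Write $\mathcal N_0=\mathcal N(X)$ and $M=\Gamma^{1/2}\mathcal N_0\Gamma^{1/2}$. Define

$$\Phi(J)=\mathcal N_0^{-1/2}\mathcal N(X^{1/2}JX^{1/2})\mathcal N_0^{-1/2},\qquad J_{\mathcal N}=\Phi(J_X).$$

The inverse is taken on the range of $\mathcal N_0$, which contains the range of every $A_i$. The linear map $\Phi$ preserves the semidefinite order, and $\Phi(I)\preceq I$. On $\mathcal E$, Lemma 3 gives $\mathcal N(X_+)\preceq\mathcal N_0^{1/2}(I+J_{\mathcal N})\mathcal N_0^{1/2}$.

*Means.* We have $\mathbf E[\Xi\Omega^\top]=qH^{1/2}\nabla^2F(x)H^{1/2}\succeq qH/\zeta$. Also $U_XHU_X^\top\succeq X$, since $(H^2)_{11}\succeq X^2$. With Lemma 2, this gives

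$$\mathbf EJ_X\preceq\alpha(5I-2X/\zeta),\qquad\mathbf EJ_{\mathcal N}\preceq5\alpha I.\tag{13}$$

Next, $U_\Gamma\Xi=\Gamma^{-1/2}G_{1:}Y$, while $(G\mathcal N_0G)_{11}=\Gamma\mathcal N_0\Gamma$ and $G^2\preceq G$. So (9) gives

$$\mathbf EJ_\Gamma\preceq\alpha\Big(41\zeta^3I-\frac M{8\zeta^2}\Big).\tag{14}$$

*Higher-order terms.* We claim that each $J\in\{J_X,J_\Gamma,J_{\mathcal N}\}$ satisfies

$$\mathbf E[1_{\mathcal E}(I+J)^{2h}]\preceq I+2h(\mathbf EJ+\alpha I).\tag{15}$$

For $J_X$ and $J_\Gamma$, let $P=\frac5NU(\Omega\Omega^\top+\Xi\Xi^\top)U^\top$ with the corresponding $U$. For $J_{\mathcal N}$, apply $\Phi$ to the matrix $P$ of $J_X$. In each case $-P\preceq J\preceq P$ and $\mathbf EP\preceq25\alpha h^2I$, and on $\mathcal E$ we have $\|P\|\le25\theta^2$.

Writing $J=P^{1/2}QP^{1/2}$ with $\|Q\|\le1$ shows that $J^2\preceq\|P\|P$. Thus on $\mathcal E$,

$$(I+J)^{2h}\preceq I+2hJ+4h^2J^2\preceq I+2hJ+100h^2\theta^2P.$$

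The last term has expectation at most $h\alpha I$. By (11), $\|J\|\le25h^2n^2\|\Omega\|^2/N$ always. Cauchy–Schwarz therefore gives $\|\mathbf E[1_{\mathcal E^c}J]\|\le50h^2n^2qe^{-h/2}\le\alpha/2$. This proves (15).

*The potential $\Psi_a$.* Lieb–Thirring, (13) and (15) give

$$\mathbf E[1_{\mathcal E}\Psi_a(H_+)]\le\Psi_a(H)+2h\alpha\,\mathbf{Tr}\big(X^{2h}(6I-2X/\zeta)\big).$$

Only eigenvalues of $X$ below $3\zeta$ contribute positively, which proves the first claim.

*The potential $\Psi_b$.* Take a singular value decomposition $\Gamma^{1/2}\mathcal N_0^{1/2}=O_1\Sigma O_2^\top$. Then $M=O_1\Sigma^2O_1^\top$, and $M'=O_2\Sigma^2O_2^\top$ has the same eigenvalues. The function $\mathbf{Tr}\,(PQ)^h$ is monotone in each positive semidefinite argument. So on $\mathcal E$, in Schatten norms,

$$\begin{aligned}\Psi_b(H_+)&\le\big\|(I+J_\Gamma)^{1/2}O_1\Sigma O_2^\top(I+J_{\mathcal N})^{1/2}\big\|_{2h}^{2h}\\&\le\tfrac12\big\|(I+J_\Gamma)^{1/2}O_1\Sigma^{1/2}\big\|_{4h}^{4h}+\tfrac12\big\|\Sigma^{1/2}O_2^\top(I+J_{\mathcal N})^{1/2}\big\|_{4h}^{4h}\\&\le\tfrac12\mathbf{Tr}\big(M^h(I+J_\Gamma)^{2h}\big)+\tfrac12\mathbf{Tr}\big(M'^h(I+J_{\mathcal N})^{2h}\big).\end{aligned}$$

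The second line uses Hölder's inequality and $uv\le(u^2+v^2)/2$. The third uses Lieb–Thirring. By (13)–(15),

$$\mathbf E[1_{\mathcal E}\Psi_b(H_+)]\le\Psi_b(H)+h\alpha\,\mathbf{Tr}\Big(M^h\Big(48\zeta^3I-\frac M{8\zeta^2}\Big)\Big).$$

Only eigenvalues of $M$ below $384\zeta^5$ contribute positively. ∎

### 7.4 The spectrum stays bounded

**Lemma 5.** *We have*

$$\mathbf E[1_{\mathcal E}\mathbf{Tr}\,e^{H_+}]\le\mathbf{Tr}\,e^H+2qh^2e^{h/2}.$$

*On $\mathcal E$ we also have $\|H_+-I\|_F^2\le\|H-I\|_F^2+O(qh^{3/2}\theta)$.*

*Proof.* Work on $\mathcal E$. Let $Q=I-D(D^\top D)^{-1}D^\top$ and

$$Z=H^{1/2}Q(Y-D)=\tilde\Delta\Omega-H\Omega(D^\top D)^{-1}\Omega^\top\tilde\Delta\Omega.$$

Here $\Omega^\top\tilde\Delta\Omega=W-D^\top D=O(\theta N)$, so $Z=O(\theta\sqrt N)$ by (12). Since $(I-DW^{-1}Y^\top)D=0$, formula (3) factors as

$$H_+=\mathbf L\mathbf L^\top,\qquad\mathbf L=\big[\,QH^{1/2}-DW^{-1}Z^\top,\ \ DW^{-1/2}\,\big].$$

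It follows that $H_+-I$ differs from $Q(H-I)Q$ by a matrix of rank at most $2q$ and norm $O(\sqrt h\,\theta)$. Moreover, $\|Q(H-I)Q\|\le h$ and $\|Q(H-I)Q\|_F\le\|H-I\|_F$. Expanding the square proves the second claim.

The nonzero eigenvalues of $H_+$ are those of $\mathbf L^\top\mathbf L=\mathbf L^\top Q\mathbf L+\mathbf L^\top(I-Q)\mathbf L$. Bound the last matrix by twice its block diagonal and use (12):

$$\mathbf L^\top\mathbf L\preceq\Big(H^{1/2}QH^{1/2}+\frac3NZZ^\top\Big)\oplus3I_q\preceq(H-P_-+P_+)\oplus3I_q,$$

where

$$P_-=\frac1{8N}H\Omega\Omega^\top H,\qquad P_+=\frac6N\tilde\Delta\Omega\Omega^\top\tilde\Delta.$$

The second inequality uses

$$H^{1/2}QH^{1/2}=H-H\Omega(D^\top D)^{-1}\Omega^\top H,\qquad ZZ^\top\preceq2\tilde\Delta\Omega\Omega^\top\tilde\Delta+O(\theta^2)H\Omega\Omega^\top H.$$

Both $P_\pm$ have norm at most $1/4$. The bound $e^J\preceq I+J+J^2$ then gives $e^{P_+-P_-}\preceq I-P_-/2+2P_+$. By Golden–Thompson,

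$$\mathbf{Tr}\,e^{H_+}\le\mathbf{Tr}\big(e^H(I-P_-/2+2P_+)\big)+qe^3.$$

Cauchy–Schwarz and Lemma 3 give $\mathbf E[1_{\mathcal E}\Omega\Omega^\top]\succeq qI/2$. With (10), we obtain

$$\mathbf E[1_{\mathcal E}\mathbf{Tr}\,e^{H_+}]\le\mathbf{Tr}\,e^H+\alpha\,\mathbf{Tr}\Big(e^H\big(0.012\,h(I+H)-H^2/32\big)\Big)+qe^3.$$

Eigenvalues of $H$ above $h/2$ contribute negatively to the middle trace. Each of the others contributes at most $h^2e^{h/2}$. Since $\alpha N=q$, the first claim follows. ∎

### 7.5 Completing the proof

Number the iterations consecutively across epochs. Let $\tau$ be the first iteration at which $\mathcal E$ fails or the new matrix is not regular. Up to and including iteration $\tau$, Lemmas 2–5 apply conditionally on the past, because $x_t$ is determined before $T_t$ and $\Omega_t$ are drawn.

Consider the first $hN/q=h/\alpha$ iterations. Stopping because $\mathcal E$ fails has probability at most $hNe^{-h}$. Otherwise (d) cannot fail, since (8) and Lemma 5 give

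$$\|H-I\|_F^2\le d+O(h^{-9/2}N)\le h^{-4}N.$$

For (a), (b) and (c), use the potentials $\Psi_a$, $\Psi_b$ and $\mathbf{Tr}\,e^H$. Freeze each at $\tau$, and set it to zero if $\mathcal E$ failed there. Their initial values are at most $d$, $d$ and $eN$. Lemmas 4 and 5 bound their expected increments.

A violation of (a), (b) or (c) forces the corresponding potential above $(6\zeta)^{2h}$, $(800\zeta^5)^h$ or $e^h$. By Markov's inequality, these events have probabilities

$$O(h^2d\,4^{-h}),\qquad O(h^2d\,\zeta^32^{-h}),\qquad O(h^3Ne^{-h/2}).$$

So the probability of stopping in this period is at most $\delta/2$. Lemma 1 now follows from (c) and Lemma 2. ∎

## 8. Proofs of the Remaining Results

**Proof of Theorem 1.** Keep the coordinates and the stopping time of Section 7. The run has $Km\le hN/q$ iterations. Put

$$\beta=h^2\sqrt\rho,\qquad\gamma=\eta/\zeta.$$

The parameter choices give $4\eta^2\beta=\gamma/8$ and $2\alpha\beta\le\gamma/4$.

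Let $H$ be regular. Let $M_i$ be the Hessian of $F_i$ at a point, or its average along a segment. Let $\bar M$ be the mean of the $M_i$ and $M_S$ their minibatch mean. We have $0\preceq M_i\preceq2h\sqrt{nb}\,B$ and $\bar M\preceq4\zeta I\preceq4\zeta hB$. Therefore

$$\mathbf E[M_SHM_S]\preceq\bar MH\bar M+\frac1{nb}\sum_iM_iHM_i\preceq(4\zeta h+2h\sqrt\rho)\bar M\preceq\beta I.\tag{16}$$

On $\mathcal E$ we have $W^{-1}\preceq2I/N$. So (4), (5) and (16) imply

$$\mathbf E[1_{\mathcal E}B_+]\preceq(1-\alpha)B+2\alpha\beta I.\tag{17}$$

Fix an epoch, and let $B_{-1}$ be the matrix $B$ at its start. Let $\chi_t$ indicate that stopping has not occurred before its iteration $t$. Define

$$e_t=x_t-x_*,\qquad v_t=\mathbf E[\chi_t\,e_t^\top B_{t-1}e_t],\qquad a_t=\mathbf E[\chi_t\|e_t\|^2].$$

The step satisfies

$$e_{t+1}^\top B_te_{t+1}=e_t^\top B_te_t-2\eta\,e_t^\top g_t+\eta^2g_t^\top H_tg_t.$$

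Assumption 1 gives $\mathbf E_S[e_t^\top g_t]\ge\|e_t\|^2/\zeta$. As in [2], write $g_t$ as $\nabla F_S(x_t)-\nabla F_S(x_*)$ minus the centred version of $\nabla F_S(x_0)-\nabla F_S(x_*)$. If $\chi_t=1$ and $\mathcal E$ holds, then $H_t\preceq2H_{t-1}$, and (16) gives

$$\mathbf E_S[g_t^\top H_tg_t]\le4\beta\big(\|e_t\|^2+\|e_0\|^2\big).$$

Now use $\chi_{t+1}\le\chi_t1_{\mathcal E}$, inequality (17) and $\mathbf P(\mathcal E\mid\text{past})\ge1/2$:

$$v_{t+1}\le(1-\alpha)v_t+(2\alpha\beta-\gamma)a_t+4\eta^2\beta(a_t+a_0)\le(1-\alpha)v_t-\frac\gamma2a_t+\frac\gamma8a_0.$$

Let $u=\alpha v_0+\gamma a_0/4$. Summing over $t$ and using $m\ge2/\alpha$,

$$\frac1m\sum_{t=0}^{m-1}\Big(\alpha v_t+\frac\gamma2a_t\Big)\le\frac{v_0}m+\frac\gamma8a_0\le\frac u2.\tag{18}$$

The next epoch starts from $x_j$ with the matrix $B_{m-1}$. For fixed $j$, the vector $e_j$ is known before iteration $j$. Iterating (17) from that time gives

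$$\mathbf E[\chi_m\,e_j^\top B_{m-1}e_j]\le v_j+2\beta a_j.$$

Hence the value of $u$ for the next epoch is at most

$$\frac1m\sum_{j=0}^{m-1}\big(\alpha v_j+(2\alpha\beta+\gamma/4)a_j\big),$$

which is at most $u/2$ by (18).

By (8) and $\alpha\le\gamma/4$, initially $u\le\frac\gamma2\kappa\|w_0-x_*\|^2$. If $\chi$ indicates that stopping does not occur during the run, then

$$\mathbf E[\chi\|w_K-x_*\|^2]\le2\kappa\,2^{-K}\|w_0-x_*\|^2.$$

Since $I/\zeta\preceq\nabla^2f\preceq2\zeta I$,

$$\mathbf E[\chi\,(f(\hat w)-f(x_*))]\le4\zeta^2\kappa\,2^{-K}(f(w_0)-f(x_*))\le\frac{\varepsilon\delta}2(f(w_0)-f(x_*)).$$

Markov's inequality and $\mathbf P(\chi=0)\le\delta/2$ give the accuracy claim. Each epoch uses $n+mb(q+2)=O(bN)$ queries, and $K\le h$. ∎

**Proof of Corollary 1.** The restriction on $b$ gives $bd\le n(1+r)+d$. The largest allowed $b$ gives $d_*\le3d$. In case 1, the common matrix is at most $A$, so for each $i$ only $O(1)$ of the $\mu_{ij}$ exceed one. Hence $r\le O(1)+d/n$. In case 2, use $\min\{1,\mu^2/n\}\le\mu/\sqrt n$. ∎

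**Proof of Proposition 1.** Rescale so that $A=I$. Then $A_i$ is $d$ times the $i$th coordinate projector, and the initial $B$ is $dI$. Almost surely $W>0$, and $YY^\top/W$ has rank one and norm in $[d/b,d]$. By (4), $\lambda_{\min}(H_t)\le b/d$ after every update.

By (4) and (5), $\mathbf E\,\mathbf{Tr}B_t\le d^2$ for all $t$. So with probability at least $1-1/d$, the first matrix in the window has $\mathbf{Tr}B\le d^3$, and hence $\det B\le d^{2d}$.

The BFGS determinant identity is $\det B_+/\det B=W/(D^\top BD)$. This ratio has conditional expectation $\mathbf{Tr}H/d$. Consider the event that the first determinant is at most $d^{2d}$ and $\mathbf{Tr}H_t\le d/2$ throughout the window. The expectation of the last determinant, restricted to this event, is at most $d^{2d}d^{-3d}$. On the same event that determinant is at least one, by the arithmetic–geometric mean inequality. So the event has probability at most $d^{-d}\le1/d$.

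Thus with probability at least $1-2/d$, some $H_t$ in the window has trace above $d/2$. Finally, $\max_i\lambda_{\max}(HA_i)=d\max_iH_{ii}\ge\mathbf{Tr}H$. ∎

## 9. Summary

With full memory, Gaussian self-conditioning sketches and dummy variables, stochastic block BFGS minimizes sums satisfying Assumption 1 with $\zeta=O(1)$ in $\tilde O(n+d+nr)$ queries. For quadratics whose component Hessians are of bounded rank plus a common term, this is optimal up to logarithms. The proof shows that the update forgets its initial matrix at a fixed rate and limits its own sampling noise.

The powers of $h$ and $\zeta$ are not optimized, and (6) is not a practical tuning rule. We have not treated limited memory, nor determined the complexity of the method without dummy variables.

## References

[1] R. M. Gower, D. Goldfarb and P. Richtárik (2016). Stochastic block BFGS: squeezing more curvature out of data. *ICML*.

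[2] R. Johnson and T. Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.

[3] R. H. Byrd, S. L. Hansen, J. Nocedal and Y. Singer (2016). A stochastic quasi-Newton method for large-scale optimization. *SIAM J. Optim.*

[4] P. Moritz, R. Nishihara and M. I. Jordan (2016). A linearly-convergent stochastic L-BFGS algorithm. *AISTATS*.

[5] Z. Allen-Zhu (2017). Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*.

[6] R. M. Gower and P. Richtárik (2017). Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. *SIAM J. Matrix Anal. Appl.*

[7] D. Lin, H. Ye and Z. Zhang (2022). Explicit convergence rates of greedy and random quasi-Newton methods. *JMLR*.

[8] C. Liu, C. Chen and L. Luo (2023). Symmetric rank-k methods. *arXiv:2303.16188*.

[9] F. Roosta-Khorasani and M. W. Mahoney (2019). Sub-sampled Newton methods. *Math. Program.*

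[10] M. Dereziński (2022). Stochastic variance-reduced Newton: accelerating finite-sum minimization with large batches. *arXiv:2206.02702*.

[11] Z. Frangella, P. Rathore, S. Zhao and M. Udell (2024). PROMISE: preconditioned stochastic optimization methods by incorporating scalable curvature estimates. *JMLR*.

[12] A. Mokhtari, M. Eisen and A. Ribeiro (2018). IQN: an incremental quasi-Newton method with local superlinear convergence rate. *SIAM J. Optim.*

[13] M. Pilanci and M. J. Wainwright (2017). Newton sketch: a near linear-time optimization algorithm with linear-quadratic convergence. *SIAM J. Optim.*

[14] A. Godichon-Baggioni, B. Portier and G. Sallé (2026). Complexity reduction in online stochastic Newton methods with potential O(Nd) total cost. *arXiv:2602.05460*.

[15] Y. Arjevani and O. Shamir (2017). Oracle complexity of second-order methods for finite-sum problems. *ICML*.

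[16] J. W. Helton, R. Rashidi Far and R. Speicher (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *IMRN*.

[17] X.-L. Li (2018). Preconditioned stochastic gradient descent. *IEEE Trans. Neural Netw. Learn. Syst.*

[18] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth (2020). The gradient complexity of linear regression. *COLT*.

[19] J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

[20] I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*

[21] R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

[22] R. Bhatia (1997). *Matrix Analysis*. Springer.
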